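# Hidden Exploration for Piecewise-Stationary Restless Bandits: Excess Regret with a Mixing-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider piecewise-stationary restless bandits with $K$ arms, $M$ segments, horizon $T$ and mixing time $L$. The excess regret of a policy is its shortfall against an oracle that restarts a given base solver at the true change points. Li, Lin, Hsieh and Huang (2026) state a bound of $\tilde O(\sqrt{LMKT})$ on this quantity. For separated changes of constant size, we prove the bound
$$\tilde O\big(\kappa\sqrt{MKT}+\kappa^2MK^2L\big)$$
for every base solver, where $1/\kappa$ is a lower bound on the stationary probabilities. The leading term is free of the mixing time, and its dependence on $M$, $K$ and $T$ is optimal up to logarithms.

Some dependence on $\kappa$ is unavoidable. With $K=3$ and $M=L=2$, there is a solver against which every policy has linear worst-case excess regret. In particular, the earlier bound does not hold for arbitrary solvers.

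## 1 INTRODUCTION

In a restless multi-armed bandit (RMAB), each arm is a Markov chain that moves whether or not it is pulled (Whittle, 1988). If the chains are replaced at unknown times, a natural strategy is to run a stationary solver, probe the arms now and then, and restart the solver when a change is detected.

Li et al. (2026) formalized this strategy for piecewise-stationary RMABs (PS-RMABs) and introduced the excess regret to measure its overhead. Their Theorem 4.1 and Corollary 4.9 state a bound of $O(\sqrt{LMKT\log T})$ for any base solver. To our knowledge it is the only bound on this quantity for restless arms.

That bound pays a factor $\sqrt L$ over the rate for independent rewards. Its proof also assumes that a solver interrupted by probes earns as much as an uninterrupted one. Restless arms keep moving during a probe, so the interrupted solver sees transitions with the wrong law, and this assumption can fail. We address both points.

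**Hidden exploration.** Our policy shows the solver a history whose law is, up to negligible error, that of an uninterrupted run. An observation lost to a probe is replaced by a stored sample, and the affected arm is later reattached to the real one. A maximum principle shows that this costs $O(\kappa)$ pulls per probe on average, however slowly the arms mix.

**A mixing-free leading term for every solver.** Theorem 4.2 gives the bound in the abstract without knowledge of $M$. The same policy also achieves $\tilde O(\kappa\sqrt{LMKT})$. For bounded $\kappa$, it therefore matches the previously stated rate up to logarithms, and improves it by a factor $\sqrt L$ on long horizons. Proposition 4.7 shows that $\sqrt{MKT}$ is necessary.

**Mixing alone is not enough.** Theorem 4.9 shows that no policy has a sublinear bound in terms of $K$, $L$, $M$ and the size of the changes alone. For solvers that do tolerate interruptions, Proposition 4.10 removes $\kappa$ and still keeps $L$ additive.

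### 1.1 Related Work

**Restless Bandit Problem.** Stationary solvers include colored UCRL2 (Ortner et al., 2012) and Restless-UCB (Wang et al., 2020). Shisher et al. (2025) treat drifting kernels with a different benchmark. Letting real arms synchronize with simulated ones is the idea behind Follow-the-Virtual-Advice (Hong et al., 2023), a planning method for known, fully observed arms. Here the kernels are unknown, one arm is observed per round, and every simulated transition must be paid for with real pulls.

**Piecewise-Stationary Bandits.** Detection with restarts gives overhead $\tilde O(\sqrt{MKT})$ for independent rewards (Cao et al., 2019; Besson et al., 2022). Modular versions appear in Huang et al. (2025) and Gerogiannis et al. (2026). In those models, suspending the solver does not alter what it sees. Our schedule adapts the diminishing exploration of Li et al. (2024, 2026).

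**Simulation from Stored Samples.** Feeding a black-box learner from queues of samples appears in Joulani et al. (2013) for delayed feedback and in Mandel et al. (2016) for offline evaluation. Our reattachment rule is Doeblin's independent coupling. What is new is the mixing-free bound on its cost under adaptive pulls, together with a way to refill the queues at comparable cost.

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms with state space $\{1,\dots,S\}$, and fixed, unknown change points $0=\nu_0<\dots<\nu_M=T$. Segment $i$ is $(\nu_{i-1},\nu_i]$ and has length $s_i$.

In each round of segment $i$, every arm $k$ moves according to a kernel $P_k^{(i)}$, independently of the other arms and of the actions. The learner pulls one arm. It sees that arm's new state $x$ and a reward in $[0,1]$ drawn independently from $R_k^{(i)}(x)$. Let $X_t$ be the vector of states after round $t$. The vector $X_0$ is arbitrary, and states carry over at change points.

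**Assumption 2.1.** Every kernel $P$ is ergodic, with stationary law $d$. The learner knows $T$, integers $L,\kappa\ge1$, and a number $\delta\in(0,1]$ such that:

1. $\max_x\|P^L(x,\cdot)-d\|_{\rm TV}\le1/8$ for every kernel;
2. $\min_x d(x)\ge1/\kappa$ for every kernel;
3. at each change point, the stationary mean reward of some arm moves by at least $\delta$.

Conditions 1 and 3 are those of Li et al. (2026). Condition 2 is additional.

A *base solver* $\mathcal B$ is any randomized rule that chooses an arm from its own history. Let $V_i(n,x)$ be its expected reward in $n$ uninterrupted rounds of the dynamics of segment $i$, started from the state vector $x$. The excess regret of a policy with rewards $r_t$ is
$$\mathcal R_{\rm excess}(T)=\sum_{i=1}^M\mathbb E\,V_i(s_i,X_{\nu_{i-1}})-\mathbb E\sum_{t=1}^Tr_t .$$
Throughout, $O(\cdot)$ hides absolute constants.

## 3 PROPOSED FRAMEWORK: HIDDEN EXPLORATION

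Set
$$\eta=T^{-3},\qquad \Lambda=\lceil\ln(2/\eta)\rceil,\qquad \ell=L\Lambda,\qquad w=\lceil32\Lambda/\delta^2\rceil,$$
$$\gamma=\lceil\log_2K\rceil+1,\qquad W=K\ell w,\qquad D=17\kappa W,\qquad \Pi=1600\gamma\kappa^2W .$$
The largest total variation distance between two rows of $P^g$ is submultiplicative in $g$, and is at most $1/4$ at $g=L$. Hence
$$\|P^g(x,\cdot)-d\|_{\rm TV}\le\eta/2\qquad\text{for all }g\ge\ell. \tag{1}$$

### 3.1 Diminishing Exploration

An *episode* is the period between two alarms. It consists of cycles $j=1,2,\dots$. Cycle $j$ is a *pause* of $\Pi$ rounds, in which the solver is suspended, followed by a *play phase* of $B_j$ rounds. Each round of the play phase is independently *skipped* with probability $q_j$, and a skipped round is used for a probe. We take
$$(B_j,q_j)=\begin{cases}(j\Pi,\ 0),& j\le K,\\[2pt] \big(j\ell\Pi,\ Kw/(j\Pi)\big),& j>K.\end{cases}$$
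Thus $q_j\le1/2$ and $q_jB_j\le W$.

Let $J(s)$ be the least $J$ with $B_1+\dots+B_J\ge s$. At most $J(s)$ cycles begin in the first $s$ rounds of an episode, and
$$J(s)\le1+\min\Big\{\sqrt{2s/\Pi},\ K+\sqrt{2s/(\ell\Pi)}\Big\}. \tag{2}$$

### 3.2 Integration of Modular Components

**Detector.** Rewards of probes go only to the detector of Appendix A. A *sweep* probes arms $1,\dots,K$ in turn. In an *idle* round we pull any arm and discard the observation.

**Virtual history.** This is the history shown to the solver. Its clock stops during pauses. When the solver requests arm $k$, let $y$ be the last state it was shown for that arm, and let the *gap* $g\ge1$ be the virtual time elapsed since then.

Before the first request for arm $k$, we take $y$ to be a *seed*, dated at virtual time $0$. The seed is the state of arm $k$ seen in the first sweep of the previous episode. The first episode has no seeds. It begins instead with a *warm-up*, in which the solver runs undisturbed for $\ell$ rounds.

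**Simulator.** Let $\bar K=2^{\gamma-1}\ge K$. The *scales* are the powers of two $m\le\min(\bar K,\ell)$. For each arm $k$, scale $m$ and state $x$, we keep a first-in first-out queue $(k,m,x)$. Its items are (state, reward) pairs observed on arm $k$ exactly $m$ rounds after that arm was seen in state $x$.

To answer a request $(k,y,g)$, the simulator first replaces $(y,g)$ by $(1,\ell)$ if $g\ge\ell$. This is why no seed is needed after the warm-up. It then writes
$$g=\sum_m m\,c_m(g),\qquad c_{\bar K}(g)=\lfloor g/\bar K\rfloor,\qquad c_m(g)\in\{0,1\}\ \text{ for }m<\bar K .$$
Starting from $y$, it takes $c_m(g)$ steps at each scale $m$. Each step removes one item from the queue of the current state and moves to the state in that item. The last item is returned. If a queue is empty, the simulator returns state $1$ and reward $0$.

**Restocking.** Let $n_{k,m}$ be the number of items of arm $k$ and scale $m$ requested in the preceding play phase, with $n_{k,m}=0$ in the first cycle. Pause $j$ sets
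$$o_{k,m}=n_{k,m}+\lceil D/(Km)\rceil+\mathbf 1\{k=j\}\lceil D/m\rceil .$$
It performs a *run* of $8\kappa o_{k,m}+1$ pulls of arm $k$, spaced $m$ rounds apart, and stores the resulting $8\kappa o_{k,m}$ transitions.

The scales are handled one after another. At scale $m$, the rounds are split into $m$ residue classes, and each arm's run is appended to a currently least loaded class. Unused rounds are idle.

### 3.3 Main Algorithm

**Algorithm 1 (one episode).** Start a fresh solver and detector, and empty all queues. In the first episode, perform the warm-up. Then, for $j=1,2,\dots$:

1. **Pause.**
   - Repeat $w$ times: idle for $\ell$ rounds, then sweep.
   - Restock for $90\gamma\kappa D$ rounds, cutting off the runs if they do not fit.
   - Idle until the pause has lasted $\Pi$ rounds. Mark every arm *unlinked*.
2. **Play phase.** In each of $B_j$ rounds, let $k$ be the solver's request.
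   - If the round is skipped, probe a uniformly random arm, answer from the simulator, and mark $k$ unlinked.
   - If it is not skipped and $k$ is linked, pull $k$ and pass on the real observation.
   - Otherwise, pull $k$ but answer from the simulator. Mark $k$ *linked* if the real and simulated states are equal.

An alarm ends the episode at once and starts the next one.

The sweeps take at most $2W$ rounds and restocking takes $1530\gamma\kappa^2W$. So every pause ends with at least $\ell$ idle rounds.

## 4 REGRET ANALYSIS

As in Li et al. (2026), each segment must be long enough for the preceding change to be detected.

**Assumption 4.1.** $s_1\ge2\Pi$, and $s_{i+1}\ge8\Pi J(s_i)$ for $i<M$.

By (2), the second condition asks for a length of $\tilde O(\kappa\delta^{-1}\sqrt{Ks_i}+\kappa^2\delta^{-2}K^2L)$. This has the square-root form of their Assumption A.2, with an extra factor $\kappa$ and an additive term. The first condition gives $\Pi\le T$, and hence $\eta\le\min\{\delta/8,\,1/(2\kappa)\}$.

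**Theorem 4.2 (Excess-regret bound).** Under Assumptions 2.1 and 4.1, for every base solver, Algorithm 1 satisfies
$$\mathcal R_{\rm excess}(T)\le9\Pi\sum_{i=1}^MJ(s_i)+O(1). \tag{3}$$
Consequently,
$$\mathcal R_{\rm excess}(T)=O\Big(\frac\kappa\delta\sqrt{MKT\log K\log T}+\frac{\kappa^2}{\delta^2}MK^2L\log K\log^2T\Big), \tag{4}$$
and also $\mathcal R_{\rm excess}(T)=O\big(\kappa\delta^{-1}\sqrt{LMKT\log K}\,\log T\big)$.

**Proof Outline of Theorem 4.2.** Complete proofs are in Appendix B. The first three lemmas concern an episode whose alarms are ignored, during rounds that lie in a single segment $i$. They hold conditionally on everything before the episode. Let $Y$ be the vector of seeds, or $X_0$ in the first episode.

The *ideal process* is the algorithm with two modifications:

- At the end of each pause, the real arms are redrawn from their stationary laws.
- The simulator answers $(k,y,g)$ with an independent state drawn from $P_k^g(y,\cdot)$ and a reward drawn for that state. For an arm not yet requested it uses $y=Y_k$.

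**Lemma 4.3 (Cost of relinking).** In the ideal process, the virtual history has the law of an uninterrupted run from $Y$. Condition on this history, and fix an arm and a play phase with skip probability $q$. Let $g_1,\dots,g_N$ be the gaps of the requests for this arm in the phase, and let $I_n$ indicate that request $n$ calls the simulator. For any weights $0\le a_n\le\min(g_n,\ell)$, with probability at least $1-\eta$,
$$\sum_na_nI_n\le8q\kappa\sum_na_n+32\kappa\ell\Lambda .$$

The mixing time enters only through the last term, which is paid once per phase.

**Lemma 4.4 (Faithful simulation).** The play phases of the algorithm and of the ideal process, without the observations of probes, can be coupled so that the following holds with probability $1-O(T\eta)$. They coincide, and each phase has at most $D$ simulator calls.

**Lemma 4.5 (Reward of an episode).** The expected reward in the first $s$ rounds of the episode is at least $V_i(s,Y)-2\Pi J(s)-O(T^2\eta)$.

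**Lemma 4.6 (False alarms and detection delay).** Suppose that an episode starts in segment $i$, early enough for its first pause to end there. With conditional probability $1-O(T\eta)$, it raises no alarm up to round $\nu_i$ and, if $i<M$, raises one by round $\nu_i+7\Pi J(s_i)$.

**Putting everything together.** Segment $i$ costs $2\Pi J(s_i)$ for pauses and simulated rounds. Detecting its end costs $7\Pi J(s_i)$. The seeds have almost the same law as the states from which the oracle restarts, so the solver's own reward cancels and (3) follows.

### 4.1 One-State Special Case

The dependence of the leading term on $M$, $K$ and $T$ cannot be improved beyond logarithms, even under Assumption 4.1. The argument is of a standard type (compare Garivier and Moulines, 2011). We include it to cover the excess regret and separated changes.

**Proposition 4.7.** Let $M$ be even and $T=3nM$, where $n\ge C\Pi$ is an integer and $C$ is a large absolute constant. There is a solver against which every policy has excess regret $\Omega(\sqrt{MKT})$ on some one-state instance satisfying Assumptions 2.1 and 4.1.

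### 4.2 General Case

With several states, merely suspending the solver can fail even when $\kappa$ and $L$ are constant.

**Example 4.8.** Take one segment and two arms. Both have the kernel with rows $(\frac12,\frac12,0)$, $(\frac14,\frac12,\frac14)$, $(0,\frac12,\frac12)$. Arm 1 always pays $1$ and arm 2 always pays $0$. The solver pulls arm 1 until two consecutive observed states differ by $2$, and pulls arm 2 afterwards. Uninterrupted, it earns $T$.

Now run Algorithm 1 of Li et al. (2026) with $\alpha=1$, in the fully modular form that they analyze. Their detector never raises an alarm, so their Theorem 4.1 asserts excess regret at most $2\sqrt T$. But rounds $j^2$ and $j^2+1$ are hidden from the solver for every $j$. For $j\ge3$, each such interruption shows it a jump of size $2$ with conditional probability bounded below. The solver therefore leaves arm 1 after $O(1)$ expected rounds, and the excess regret is $T-O(\sqrt T)$.

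Theorem 4.2 handles this example. Without a bound on $\kappa$, no policy handles all solvers.

**Theorem 4.9 (Mixing alone is not enough).** For every sufficiently large $T$ divisible by $400$, there are a solver and a finite family of instances with the following properties.

- Every instance has $K=3$, $M=2$, $L=2$, $\delta=1$ and $\kappa=T^4$, stationary initial states, and segments of length at least $T/200$.
- Every policy, even one that knows the solver and the family, has excess regret $\Omega(T)=\Omega(\kappa^{1/4})$ on some instance.

The construction stores information in the low-order digits of rewards, which the model permits.

The factor $\kappa$ can be removed by restricting the solver. Call it *$b$-tolerant* on an instance if the following holds in every segment. Started at any round from any states, and suspended on any fixed set of rounds, it earns in its first $n$ rounds at least the expected reward of the oracle's first $n$ rounds minus $b$, for every $n$ that fits in the segment. The cancellation used by Li et al. corresponds to $b=0$, which is automatic when $S=1$.

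**Proposition 4.10.** Let $h(s)=7\sqrt{Kws}+7w(K+\ell)$. Assume conditions 1 and 3 of Assumption 2.1, together with $s_1\ge h(0)$ and $s_{i+1}\ge2h(s_i)$. For $b$-tolerant solvers there is a policy, independent of $M$, $b$ and $\kappa$, with
$$\mathcal R_{\rm excess}(T)=O\big(\delta^{-1}\sqrt{MKT\log T}+\delta^{-2}M(K+L\log T)\log T+Mb\big).$$

## 5 CONCLUSION

Hiding the probes from the solver makes detection with restarts valid for every restless solver. It also moves the mixing time from the leading term to an additive one. Our bounds are not tight in $\kappa$: Theorem 4.9 forces a polynomial dependence, but determines neither its exponent nor whether it must multiply $\sqrt T$. The optimal additive term is also open.

## A CHANGE DETECTION ALGORITHM

We use a variant of the window test of Cao et al. (2019). A probe of arm $k$ is *accepted* if at least $\ell$ rounds have passed since both the start of the episode and the last accepted probe of $k$. In particular, every probe in a sweep is accepted.

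The detector raises an alarm when, for some arm with at least $w$ accepted probes, the averages of the first $w$ and the latest $w$ accepted rewards differ by more than $\delta/2$.

**Lemma A.1.** Suppose that the probe schedule is independent of the arms, and that the episode starts in segment $i$. Suppose also that the first $w$ accepted probes of every arm lie in segment $i$. With probability $1-O(T\eta)$, both of the following hold:

- There is no alarm up to round $\nu_i$.
- If $i<M$ and the mean of arm $k$ moves by at least $\delta$ at $\nu_i$, there is an alarm no later than the $w$-th accepted probe of $k$ in $[\nu_i+\ell,\nu_{i+1}]$, whenever that probe exists.

*Proof.* Condition on the schedule. Consider $w$ consecutive accepted probes of one arm, all in segment $i$ or all in $[\nu_i+\ell,\nu_{i+1}]$. By (1), the conditional mean of each reward given the earlier ones is within $\eta\le\delta/8$ of the stationary mean.

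By the Azuma–Hoeffding inequality, their average is strictly within $\delta/4$ of that mean, except with probability $2e^{-w\delta^2/32}\le\eta$. There are at most $T$ such windows. If none fails, the test statistic is below $\delta/2$ up to round $\nu_i$ and above $\delta/2$ at the stated probe. ∎

## B PROOF DETAIL

### B.1 Proof of Theorem 4.2

When alarms are ignored, no action within an episode depends on the observations of its probes or idle rounds. In Lemmas 4.3–4.5 we integrate these observations out.

**Proof of Lemma 4.3.**

*Step 1: the conditional chain.* Consider a request $(k,y,g)$. If arm $k$ is linked and the round is not skipped, the real arm was in state $y$ exactly $g$ rounds earlier, in the same phase. Its new state therefore has law $P_k^g(y,\cdot)$. In all other cases the simulator supplies this law. So the conditional law of each virtual observation depends only on the virtual past and is that of an uninterrupted run. This proves the first claim.

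For the fixed arm, let $y_n$ and $x_n$ be the virtual and real states at request $n$ of the phase. Dividing the joint law by the law of the virtual history shows that, given that history, the arm evolves as follows. At step $0$ it is unlinked and $x_0\sim d$. Each step $n$ is skipped independently with probability $q$, and:

- If the arm was linked at step $n-1$ and step $n$ is not skipped, then $I_n=0$, $x_n=y_n$, and the arm stays linked.
- Otherwise $I_n=1$ and $x_n\sim P^{g_n}(x_{n-1},\cdot)$. The arm is linked at step $n$ if and only if this step is not skipped and $x_n=y_n$.

Let $(\mathcal F_u)$ be the filtration of this chain. For $u<n$, let $r(u,n)$ be the largest probability, over $x_u$, that an arm unlinked at step $u$ is unlinked at all of the steps $u,\dots,n-1$.

*Step 2: a maximum principle.* We claim that
$$\mathbb P(I_n=1\mid\mathcal F_u)\le2q\kappa+r(u,n). \tag{5}$$
For $u\le v<N$, define
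$$\mu_v(x)=\mathbb P\big(x_v=x,\ I_{v+1}=1,\ \text{linked at some step in }[u,v]\ \big|\ \mathcal F_u\big).$$
We show by induction that $\mu_v\le2q\kappa\,d$ pointwise. The measure $\mu_u$ has total mass at most $q$, and $\kappa d(x)\ge1$, which gives the base case. Let $v>u$.

If $x\ne y_v$, then $x_v=x$ forces $I_v=1$, and the arm is unlinked at step $v$. The link must have occurred in $[u,v-1]$. By stationarity of $d$,
$$\mu_v(x)\le(\mu_{v-1}P^{g_v})(x)\le2q\kappa\,d(x).$$

If $x=y_v$, then $x_v=x$ and $I_{v+1}=1$ force a skip at step $v$ or $v+1$. Hence $\mu_v(x)\le2q\le2q\kappa\,d(x)$.

This completes the induction. Summing $\mu_{n-1}$ over $x$ and adding the probability of no link in $[u,n-1]$ gives (5).

*Step 3: the first link.* Split the steps after $u$ into consecutive groups, closing a group as soon as its gaps sum to at least $\ell$. The weights in each group sum to at most $2\ell$.

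Until it links, the real arm follows a freely running chain. By (1), at the last step of a closed group this chain equals the virtual state with conditional probability at least $1/(2\kappa)$. Independently, that step is not skipped with probability at least $1/2$. Therefore
$$\sum_{n>u}a_n\,r(u,n)\le2\ell\sum_{p\ge0}\Big(1-\frac1{4\kappa}\Big)^p=8\kappa\ell. \tag{6}$$

*Step 4: an exponential moment.* We argue in the manner of Khasminskii's lemma. Put $\theta=1/(32\kappa\ell)$ and
$$F_u=\operatorname{ess\,sup}\,\mathbb E\Big[\prod_{n>u}(1+2\theta a_nI_n)\,\Big|\,\mathcal F_u\Big],\qquad G_u=\prod_{n>u}(1+8\theta q\kappa a_n).$$
We use the identity $\prod_{n>u}(1+z_n)=1+\sum_{n>u}z_n\prod_{v>n}(1+z_v)$. If $F_n\le2G_n$ for all $n>u$, then (5) and (6) give
$$F_u\le1+\sum_{n>u}2\theta a_n\big(2q\kappa+r(u,n)\big)\,2G_n\le G_u+32\theta\kappa\ell\,G_u=2G_u .$$
Since $F_N=G_N=1$, backward induction yields $F_0\le2G_0$. As $e^z\le1+2z$ on $[0,1]$,
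$$\mathbb E\exp\Big(\theta\sum_na_nI_n\Big)\le2\exp\Big(8\theta q\kappa\sum_na_n\Big).$$
Markov's inequality and $2e^{-\Lambda}\le\eta$ finish the proof. ∎

**Proof of Lemma 4.4.** There are at most $2T/\Pi$ cycles. So we may exclude $O(\Pi)$ events of probability $\eta$ in each cycle.

*Step 1: consumption in the ideal process.* Fix play phase $j$. Summing over the requests for arm $k$, put
$$c_{k,m}=\sum_nc_m(g_n\wedge\ell),\qquad n_{k,m}=\sum_nc_m(g_n\wedge\ell)\,I_n .$$
The gaps after the first sum to at most $B_j$, so $m\,c_{k,m}\le B_j+\ell\le2B_j$. We also have $\sum_kc_{k,m}\le2B_j$. For $m<\bar K$ this holds because each request contributes at most $1$. For $m=\bar K$ it follows from the preceding bound and $\bar K\ge K$.

Apply Lemma 4.3 with $a_n=m\,c_m(g_n\wedge\ell)$. Since $32\kappa\ell\Lambda\le\kappa W/K$, it gives
$$m\,n_{k,m}\le8q_j\kappa\,m\,c_{k,m}+\kappa W/K .$$
Recall that $q_jB_j\le W$, and that $q_j=0$ for $j\le K$. So with probability $1-O(T\eta)$, in every phase and for all $k,m$,
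$$m\,n_{k,m}\le D,\qquad\sum_kn_{k,m}\le D,\qquad m\,n_{k,m}\le D/K\ \text{ if }j\le K. \tag{7}$$
Taking $a_n=1$ and summing over arms similarly bounds the number of calls in each phase by $9\kappa W\le D$.

*Step 2: two intermediate processes.* Let process A be the algorithm with the real arms redrawn from their stationary laws after each pause. Each pause ends with $\ell$ idle rounds. By (1), the algorithm and process A can be coupled with error at most $K\eta$ per cycle.

For each $(k,m,x)$, take an independent infinite list of i.i.d. (state, reward) pairs with the $m$-step law from $x$. In process A, generate each transition of a restocking run from the next unused entry of the appropriate list. This is a valid construction, because the list is chosen before the entry is seen. The $p$-th item placed in a queue is then the $p$-th entry of its list. Generate everything else from randomness independent of the lists, with separate sources for pauses and play phases.

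Let process B use the same randomness, but answer the $p$-th demand on a queue with the $p$-th list entry, whether or not it has been collected. Its play phases agree with those of A until a demand meets an empty queue.

The play phases of B do not depend on what happens in the pauses, and each demand reads an entry that they have not read before. So they form the ideal process, except that gaps $g\ge\ell$ are truncated. By (1), truncation changes the law of each answer by at most $\eta$ in total variation. Thus B and the ideal process can be coupled with error $T\eta$, and the conclusions of Step 1 hold for B as well.

*Step 3: the runs fit.* Suppose that (7) held in the preceding phase, if there is one. Then $\sum_ko_{k,m}\le5D$ and $m\max_ko_{k,m}\le5D$. The run of arm $k$ has $p_k\le9\kappa o_{k,m}$ pulls. Greedy assignment gives each residue class at most $\sum_kp_k/m+\max_kp_k$ pulls. Scale $m$ therefore needs at most
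$$\sum_kp_k+m\max_kp_k\le90\kappa D$$
rounds, and there are at most $\gamma$ scales.

*Step 4: each run supplies every state.* Fix a complete run in process A and a state $x$. Write $o=o_{k,m}$, $\rho=\lceil\ell/m\rceil\le2\ell/m$ and $z=o/\rho$. Since $o\ge D/(Km)$, we have $z\ge8w$.

Split the $8\kappa o$ starting positions of the run into $\rho$ classes modulo $\rho$, and drop the first position of each class. At least $7\kappa z$ positions remain in each class. By (1), each is in state $x$ with probability at least $1/(2\kappa)$, given the earlier positions in its class.

The count in a class thus dominates a binomial variable of mean at least $3.5z$. By the Chernoff bound, it is below $z$ with probability at most $e^{-z/2}\le\eta$. There are at most $K\gamma S\ell\le\Pi$ such events per pause, because $S\le\kappa$. Outside them, every complete run adds at least $o_{k,m}$ items to each queue $(k,m,x)$.

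*Step 5: no queue runs out.* Exclude the failure of (7) in B and the failures of Step 4 in A. Suppose that A and B agree before cycle $j$. By Steps 3 and 4, the pauses up to $j$ have replaced everything consumed and have added their extra terms.

So before play phase $j$, each queue $(k,m,x)$ holds at least $D/(Km)$ items, and at least $D/m$ items if $k\le j$. By (7), this suffices both for $j\le K$ and for $j>K$. By induction, A and B agree throughout. ∎

**Proof of Lemma 4.5.** The solver takes a deterministic number $n\ge s-\Pi J(s)$ of steps in the first $s$ rounds. By Lemma 4.3, its expected virtual reward in the ideal process is $V_i(n,Y)\ge V_i(s,Y)-\Pi J(s)$.

Real and virtual rewards agree in every solver round without a simulator call, and all rewards lie in $[0,1]$. On the good event of Lemma 4.4, there are at most $DJ(s)\le\Pi J(s)$ calls. Its complement costs $O(T^2\eta)$ in expectation. ∎

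**Proof of Lemma 4.6.** Pauses and play phases have fixed lengths, so the probe schedule is independent of the arms. The first pause supplies $w$ accepted probes of each arm. Lemma A.1 therefore rules out false alarms.

Let $i<M$, let arm $k$ change by at least $\delta$, and let round $\nu_i$ lie in cycle $j\le J(s_i)$. By Assumption 4.1, $\nu_i+7j\Pi\le\nu_{i+1}$. It remains to find $w$ accepted probes of $k$ in $[\nu_i+\ell,\nu_i+7j\Pi]$.

Let $t_0\le\nu_i+\Pi$ be the later of $\nu_i$ and the end of pause $j$. If the next pause begins by round $t_0+5j\Pi$, its sweeps supply the probes.

Otherwise the $5j\Pi$ rounds after $t_0$ all lie in play phase $j$, and so $j>K$. After their first $\ell$ rounds they contain $4w$ disjoint cells of length $\ell+j\Pi/w$. Since $j\Pi/w=K/q_j$, the last $j\Pi/w$ rounds of each cell contain a probe of $k$ with probability at least $1/2$, independently over cells. In that case the cell contains an accepted probe: either this one, or one in the preceding $\ell$ rounds. By Hoeffding's inequality, fewer than $w$ cells succeed with probability at most $e^{-w/2}\le\eta$. ∎

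**Proof of Theorem 4.2.** Let $\tau_i$ be the $i$-th alarm time. Put $\tau_0=h_0=0$ and $h_i=7\Pi J(s_i)$. Let $E_i$ be the event that $\nu_u<\tau_u\le\nu_u+h_u$ for all $1\le u\le i$.

On $E_{i-1}$, Assumption 4.1 ensures that the first pause of episode $i$ ends in segment $i$. By Lemma 4.6 and induction, $\mathbb P(E_i^c)=O(MT\eta)=O(1/T)$ for every $i<M$.

Condition on the past at time $\tau_{i-1}$, on the event $E_{i-1}$. Up to round $\nu_i$, episode $i$ agrees with its alarm-free version except with probability $O(T\eta)$. Apply Lemma 4.5 with $s=\nu_i-\tau_{i-1}\in[s_i-h_{i-1},s_i]$. The conditional expected reward in segment $i$ is at least
$$V_i(s_i,Y^{(i)})-h_{i-1}-2\Pi J(s_i)-O(1/T), \tag{8}$$
where $Y^{(1)}=X_0$ and $Y^{(i)}$ is the seed vector for $i\ge2$.

Let $i\ge2$. On $E_{i-2}$, the seeds were observed in segment $i-1$, at fixed offsets larger than $\ell$ from the start of episode $i-1$. By (1) and independence of the arms, their law given $E_{i-2}$ is within $K\eta$ of the product of the stationary laws of that segment. The same holds for the law of $X_{\nu_{i-1}}$, because $s_{i-1}\ge\ell$. Hence
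$$\mathbb E\big[\mathbf 1_{E_{i-1}}V_i(s_i,Y^{(i)})\big]\ge\mathbb E\,V_i(s_i,X_{\nu_{i-1}})-O(s_i/T).$$
Summing (8) over $i$ proves (3).

By (2) and the Cauchy–Schwarz inequality,
$$\Pi\sum_iJ(s_i)\le M\Pi+\min\Big\{\sqrt{2\Pi MT},\ MK\Pi+\sqrt{2(\Pi/\ell)MT}\Big\}.$$
Here $\Pi/\ell=O(\kappa^2\delta^{-2}K\log K\log T)$ and $\ell=O(L\log T)$, which gives (4). Finally, every $s_i\ge\Pi$, so $M\Pi\le\sqrt{\Pi MT}$. This gives the last bound. ∎

### B.2 Proof of One-State Special Case

**Proof of Proposition 4.7.** Rewards are deterministic. The solver tries each arm once and then keeps the best, so the oracle loses at most $MK$ against the best arms.

Split the horizon into $M/2$ blocks of length $6n$. At the start of each block, arm 1 pays $1/2$ and the others pay $0$. After round $U$ of the block, arm $a$ pays $1$ until the block ends. Draw $U$ uniformly from $\{n,\dots,5n-1\}$ and $a$ uniformly from $\{2,\dots,K\}$, independently for each block. All segment lengths lie in $[n,5n]$, so Assumption 4.1 holds by (2) when $C$ is large.

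Fix the earlier blocks and the policy's randomness. Let $N$ be the number of pulls of arms other than 1 in the first $3n$ rounds of the block when no change occurs. Put $z=\sqrt{(K-1)n}$ and $h=\lfloor z/2\rfloor\le n$.

If $N>z$, then with probability $1/2$ we have $U\ge3n$, and the policy loses at least $z/2$.

If $N\le z$, consider the $z^2$ pairs $(U,a)$ with $U<2n$. For at most $Nh\le z^2/2$ of them, the no-change trajectory pulls $a$ during $(U,U+h]$. So with probability at least $1/8$, the policy misses arm $a$ for $h$ rounds and loses at least $h/2$.

The average excess regret is therefore $\Omega(M\sqrt{Kn})-MK=\Omega(\sqrt{MKT})$. ∎

### B.3 Proof of General Case

**Proof of Theorem 4.9.** The idea that observations reveal nothing until they close a cycle comes from the lower bound for testing bipartiteness of Goldreich and Ron (2002).

*The instances.* Let $N=T^2$. Every arm has state space $\{1,\dots,N\}^2$ and moves from $(u,v)$ to $(v,v')$ with $v'$ uniform. After two steps the state is exactly uniform, so $L=2$ and $\kappa=T^4$. Write $(U_{t-1},U_t)$ and $(Z_{t-1},Z_t)$ for the states of arms 1 and 2 in round $t$. All the variables $U_t,Z_t$ are independent and uniform.

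Draw a *secret* $f:\{1,\dots,N\}\to\{0,1\}$ uniformly, subject to taking both values on each pair $\{2v-1,2v\}$. Encode the possible secrets by distinct residues $\langle f\rangle$ modulo a prime $p>2^N$. Draw independent uniform masks $\xi_1,\dots,\xi_N\in\mathbb Z_p$. In state $(u,v)$:

- Arm 1 pays $\frac12-\frac{\lambda}{pT}$, where the *label* $\lambda\in\{0,\dots,p-1\}$ is $\xi_v-\xi_u+\langle f\rangle\bmod p$.
- Arm 2 pays $f(u)$.
- Arm 3 pays $0$ up to the change point $\nu$ and $1$ afterwards.

The change point ranges over $m,2m,\dots,100m$, where $m=T/200$. All expectations below also average over $(f,\xi)$.

*The solver.* It pulls arm 3 once, and stays there if the reward is $1$. Otherwise it pulls arm 1 until the observed walk revisits a vertex. The labels along the resulting closed walk of length $e<p$ sum to $e\langle f\rangle$, which reveals $f$. From then on it pulls arm 2, with one exception. If it has just pulled arm 2 and the state predicts a next reward of $0$, it pulls arm 1.

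*Rewards before the change.* Fix a policy $\pi$ and run it with no change. A pull of arm 1 in round $t$ reveals an undirected edge between $U_{t-1}$ and $U_t$. Let $\sigma_\pi$ be the first round at which the revealed edges contain a cycle, counting loops and parallel edges. Let $\sigma$ be the first $t$ with $U_t\in\{U_0,\dots,U_{t-1}\}$. Then $\sigma\le\sigma_\pi$.

Condition on $U$, $Z$ and the policy's randomness. Consider a history up to round $t-1$ whose $e$ revealed edges form a forest. The mask differences on a forest are independent and uniform. So this history has the same likelihood $p^{-e}$ under every $f$ that agrees with the rewards seen on arm 2.

Hence $f(Z_{t-1})$ is a fair bit given the history, unless $Z_{t-1}$ lies in the same pair as an earlier $Z_u$. That exception has probability at most $2T/N$ per round. So the rounds $t\le\min(\nu,\sigma_\pi)$ have total expected reward at most $\frac12\mathbb E\min(\nu,\sigma_\pi)+2$.

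For later rounds, define
$$\phi_t=\begin{cases}\tfrac23f(Z_t)-\tfrac13,&\text{if arm 2 is pulled in round }t,\\[2pt]-\tfrac16,&\text{otherwise.}\end{cases}$$
Condition on $f$, $\xi$, $U$, the policy's randomness and the history before round $t$. If arm 2 is pulled, then $r_t+\phi_t$ has mean $1$, $0$ or $\frac12$ when $\phi_{t-1}$ is $\frac13$, $-\frac13$ or $-\frac16$, respectively. If another arm is pulled, then $r_t+\phi_t\le\frac13$.

In all cases the conditional mean of $r_t+\phi_t$ is at most $\frac23+\phi_{t-1}$. Once the solver knows $f$, it attains this bound up to $1/T$. Telescoping over $\sigma_\pi<t\le\nu$ gives
$$\mathbb E\sum_{t\le\nu}r_t\le\frac\nu2+\frac16\,\mathbb E(\nu-\sigma_\pi)^++O(1).$$

The solver learns $f$ at time $\sigma$ whenever $\sigma\le\nu$, unless $U_0$ recurs by round $T$. That has probability at most $1/T$. So the oracle earns at least $\frac\nu2+\frac16\mathbb E(\nu-\sigma)^+-O(1)$ in the first segment. It earns $1$ per round in the second. Therefore
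$$\mathcal R_{\rm excess}\ge\frac16\,\mathbb E\big[(\nu-\sigma)^+-(\nu-\sigma_\pi)^+\big]+\frac12\,\mathbb E\big[\#\{\text{pulls of arm 1 after }\nu\}\big]-O(1). \tag{9}$$
Both random variables in (9) are nonnegative.

*A dichotomy.* Let $E$ be the event that, with no change, $\pi$ pulls arm 1 throughout $(im,(i+1)m]$ for some $1\le i\le99$.

Suppose that $\mathbb P(E)>1/100$. Then some fixed $i$ has probability at least $10^{-4}$. Take $\nu=im$. The policy behaves as if there were no change until it next pulls arm 3. So the second term of (9) is at least $10^{-4}m/2$.

Suppose instead that $\mathbb P(E)\le1/100$, and take $\nu=T/2$. Outside $E$, every stretch of consecutive pulls of arm 1 up to round $\nu$ is shorter than $2m$. If in addition $\sigma_\pi\le\nu$, choose a revealed cycle, and a maximal interval of rounds $a+1,\dots,b$ whose edges all belong to it.

Every vertex of the cycle has degree two, and the edges of rounds $a$ and $b+1$ are not in the cycle. So each of the values $U_a$ and $U_b$ occurs at least twice in $U_0,\dots,U_\nu$, and $0<b-a<2m$.

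For fixed $a<b$, this requires either $U_a=U_b$ or two coincidences among four distinct indices. Its probability is at most $1/N+T^2/N^2=2/N$. There are at most $Tm$ pairs $(a,b)$, so
$$\mathbb P(\sigma_\pi\le\nu)\le\frac1{100}+\frac{2m}T=\frac1{50}.$$
The birthday bound gives $\mathbb P(\sigma\le T/4)\ge1-e^{-1/32}>1/40$. So the first term of (9) is at least $\frac16\cdot\frac T4\cdot\frac1{200}$.

In both cases the excess regret averaged over $(f,\xi)$ is $\Omega(T)$. Some fixed $(f,\xi)$ attains at least this average. ∎

**Proof of Proposition 4.10.** In cycle $j$ of an episode, run the solver on the real arms for $\ell+\lceil jK/w\rceil$ rounds, and then sweep. Restart at each alarm of the detector in Appendix A. Since $h(0)\le T$, we again have $\eta\le\delta/8$.

At most $j_s=1+\sqrt{2ws/K}$ cycles begin in $s$ rounds. Their sweeps cost at most $Kj_s\le h(s)$. Any of these cycles, together with the next $w$, lasts at most
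$$(w+1)\big(\ell+K+1+(j_s+w)K/w\big)\le h(s)$$
rounds. In particular, the first $w$ sweeps end within $h(0)$ rounds.

By Lemma A.1, the segment conditions and induction, the following holds with probability $1-O(MT\eta)$. There are no false alarms, and change $i$ is detected within $h(s_i)$ rounds.

Given the start of an episode, the solver is suspended on a fixed set of rounds. Tolerance then bounds its loss against the oracle by $b$. Thus
$$\mathcal R_{\rm excess}(T)\le2\sum_ih(s_i)+Mb+O(1),$$
and the Cauchy–Schwarz inequality gives the claim. ∎
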